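# A Short Proof of the Asymptotics of a Binary Similarity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a data set $A\subseteq\{0,1\}^n$ is chosen at random. How similar to $A$, in the sense of Anthony and Hammer, is a vector outside it? Veal gave an asymptotic formula, using a long second moment calculation. The formula needs correcting: the similarity lies on two consecutive values, and no single value works for all $n$. We prove the corrected theorem without computing a second moment. Hall's theorem and a comparison of coin tosses reduce the hard half to finding one good coordinate in each of several blocks. We also give short proofs of the companion results on pervasiveness and classification.

## 1 Introduction

This note concerns a similarity measure due to Anthony and Hammer [AH06]. For $I\subseteq[n]$, write $\mathbf x|_I$ for the restriction of a vector to the coordinates in $I$, and put $A|_I=\{\mathbf y|_I:\mathbf y\in A\}$.

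**Definition 1.1** *The* similarity *$s(\mathbf x,A)$ of $\mathbf x\in\{0,1\}^n$ to a non-empty set $A\subseteq\{0,1\}^n$ is the greatest $k\le n$ such that $\mathbf x|_I\in A|_I$ whenever $|I|\le k$. We set $s(\mathbf x,\emptyset)=0$. The* pervasiveness *of $A$ is $P(A)=\min_{\mathbf x}s(\mathbf x,A)$.*

Fix $0<p<1$ and put $q=1-p$. Under the distribution $U$, each vector belongs to $A$ independently with probability $p$. The distribution $U_{\mathbf x}$ is the same, except that $\mathbf x$ is always left out. Logarithms are to base 2 unless another base is shown, and
$$L=\log_{1/q}n,\qquad \beta=\log(L\log L),\qquad \gamma=\log(n\log_{1/q}2).$$

The principal asymptotic result of Veal [Vea05, Theorem 4.1] asserts that under $U_{\mathbf x}$, almost surely, $s(\mathbf x,A)=n-\lfloor\beta\rfloor$ for large $n$. Its companion [Vea05, Theorem 4.2] asserts likewise that $P(A)=n-1-\lfloor\gamma\rfloor$ under $U$.

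**Neither statement is true as printed.** In both union bounds, just before equation (6) and in equation (11) of that paper, a quantity $2^{\lfloor t\rfloor}$ is treated as $2^t$. The true similarity is one or two less than the stated value. The pervasiveness formula holds outside a sparse set of $n$. Theorems 4.1 and 4.2 below are the corrected statements, for every $p$ and in the almost sure sense. Proposition 4.3 shows that neither can be strengthened to a single value.

The closest other work we know is that of Farber and Mead [FM20, Proposition 5.1] on the dimension of a random simplicial complex. After the translation in Section 3, it gives the bounds of our Theorem 4.1 with probability tending to 1, so the corrected values should be credited to them. Both problems can also be phrased in terms of implicants of a random Boolean function, a much older subject (see [Pip03] and its references). Our contribution is the proof.

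Both [Vea05] and [FM20] count subcubes missing $A$, expand the second moment by the size of the overlap, and estimate the resulting binomial sum. We instead make the coins *more* dependent, until finding a subcube amounts to choosing its coordinates separately. No overlaps need to be counted. The failure probability is also summable in $n$, which gives the almost sure statement directly.

The two tools are classical. Lemma 3.2 is the usual application of Hall's theorem [Hal35] to orientations with bounded degrees. Lemma 3.3 is a case of McDiarmid's clutter percolation theorem [McD80, McD81], and we include its short proof. The union bounds are those of the earlier papers, and the monotonicity of $2^t/t$ is also used in [FM20].

Section 2 briefly treats the classification theorems of [Vea05] and is independent of the rest. The main proof consists of Section 3 and the proof of Theorem 4.1.

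## 2 Classification accuracy

For positive integers $k$ and $l$, a *$k$-term $l$-DNF* is a disjunction of at most $k$ terms, each a conjunction of at most $l$ literals. Parts (a) and (b) below are Theorems 2.5 and 2.8 of [Vea05]. The standard certificate argument proves both at once, without constructing any new DNF.

**Theorem 2.1** *Let $h,c:\{0,1\}^n\to\{0,1\}$ agree on $A$, and let $c$ have a $k_c$-term $l_c$-DNF. Either of the following conditions implies $h(\mathbf x)=c(\mathbf x)$.*

*(a) $h$ has a $k_h$-term $l_h$-DNF, and $s(\mathbf x,A)\ge\max\{k_h+l_c,\ k_c+l_h\}$.*

*(b) For some $I\subseteq[n]$, $h$ is constant on $V=\{\mathbf y:\mathbf y|_I=\mathbf x|_I\}$, and $s(\mathbf x|_{I^c},(A\cap V)|_{I^c})$ is at least $k_c$ if $h(\mathbf x)=1$, or at least $l_c$ if $h(\mathbf x)=0$.*

**Proof of 2.1:** If a $k$-term $l$-DNF equals 1 at $\mathbf x$, this value is forced by at most $l$ coordinates, those of a true term. If it equals 0, the value is forced by at most $k$ coordinates, one falsifying each term.

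Suppose $h(\mathbf x)\ne c(\mathbf x)$. Let $J$ be such a forcing set for $c$, and in case (a) let $I$ be one for $h$. Either condition supplies $\mathbf y\in A$ agreeing with $\mathbf x$ on $I\cup J$. Then $h(\mathbf y)=h(\mathbf x)\ne c(\mathbf x)=c(\mathbf y)$, a contradiction. □

## 3 Combinatorial results

A *$d$-cube* is a subset of $\{0,1\}^n$ obtained by fixing $n-d$ coordinates and leaving the other $d$ free. Call it *vacant* if it contains no vector of $A$. Let $D$ be the greatest dimension of a vacant cube, with $D=-1$ if there is none. For $\mathbf x\notin A$, let $D_{\mathbf x}$ be the greatest dimension of a vacant cube containing $\mathbf x$.

**Lemma 3.1** *If $A\neq\emptyset$, then $s(\mathbf x,A)=n-1-D_{\mathbf x}$ for every $\mathbf x\notin A$, and $P(A)=n-1-D$.*

**Proof of 3.1:** The cube $\{\mathbf y:\mathbf y|_I=\mathbf x|_I\}$ has dimension $n-|I|$, and is vacant exactly when $\mathbf x|_I\notin A|_I$. The smallest such $I$ has size $s(\mathbf x,A)+1$. This gives the first identity, and minimizing over $\mathbf x$ gives the second. □

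Under $U_{\mathbf x}$, the sets of free coordinates of vacant cubes through $\mathbf x$ form a simplicial complex of dimension $D_{\mathbf x}-1$. This is the lower model of [FM20], on $n$ vertices and with all parameters equal to $q$.

We need two more lemmas. The first distributes the subsets of a set evenly among its elements.

**Lemma 3.2** *Let $d\ge1$ and $w=\lceil 2^d/d\rceil$. Each non-empty $R\subseteq[d]$ can be given an* owner *$o(R)\in R$ so that no element owns more than $w$ sets.*

**Proof of 3.2:** Hall's theorem says that a finite family of finite sets has distinct representatives if, for every $r$, any $r$ of the sets together contain at least $r$ elements.

Give each $i\in[d]$ its own $w$ tokens, and let $R$ accept the tokens of its elements. A collection of sets $R$ whose union has size $j\ge1$ has fewer than $2^j$ members. Together they accept $jw\ge 2^j$ tokens, because $2^j/j$ is non-decreasing on the positive integers. So the sets can be assigned distinct acceptable tokens. Let $o(R)$ be the element whose token $R$ receives. □

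From now on, coins are independent and show heads with probability $q$.

**Lemma 3.3** *Let a finite set $V$ be partitioned into classes, and let $\mathcal F$ be a family of subsets of $V$, each meeting each class at most once. Toss a coin for every element of $V$, and call the outcome a* success *if some member of $\mathcal F$ is all heads. If instead the elements of each class share a single coin, the probability of success does not increase.*

**Proof of 3.3:** Make the change one class $K$ at a time, conditioning on all the coins outside $K$. Consider the members of $\mathcal F$ that are all heads outside $K$. If there are none, or if one of them misses $K$, the change has no effect. Otherwise each has exactly one element in $K$, and success means that at least one of these elements shows heads. This has probability at least $q$ with separate coins, and exactly $q$ with a shared coin. □

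The next proposition replaces the whole second moment calculation.

**Proposition 3.4** *Let $1\le d\le n$ and $w=\lceil 2^d/d\rceil$. Under $U_{\mathbf x}$,*
$$\mathbb P(D_{\mathbf x}<d)\le d\,(1-q^w)^{\lfloor n/d\rfloor}.$$

**Proof of 3.4:** Say that a non-empty $T\subseteq[n]$ shows heads if flipping the coordinates $T$ of $\mathbf x$ gives a vector outside $A$. These are independent coins. The cube through $\mathbf x$ with free coordinates $S$ is vacant exactly when all non-empty subsets of $S$ show heads.

Choose disjoint blocks $B_1,\dots,B_d\subseteq[n]$ of size $\lfloor n/d\rfloor$, and choose owners as in Lemma 3.2. A *transversal* is a set consisting of one coordinate from each block. For each transversal $S$, let $F_S$ be the collection of its non-empty subsets. Let $\mathcal F$ be the family of all the $F_S$, and let $V$ be their union. Success for $\mathcal F$ implies $D_{\mathbf x}\ge d$.

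Label each $T\in V$ by the pair $(R,v)$, where
$$R=\{i:T\cap B_i\ne\emptyset\},\qquad \{v\}=T\cap B_{o(R)}.$$
Different subsets of one transversal have different $R$, and hence different labels. By Lemma 3.3, it suffices to bound the probability of failure when all sets with the same label share a coin.

In that experiment, call a coordinate $v\in B_i$ *good* if all the coins $(R,v)$ with $o(R)=i$ show heads. There are at most $w$ such coins, and different coordinates use different coins. So coordinates are good independently, each with probability at least $q^w$.

If every block contains a good coordinate, pick one from each to form $S$. Every $T\in F_S$ then has a label $(R,v)$ with $v$ good, so $F_S$ is all heads. Failure therefore requires one of the $d$ blocks to have no good coordinate. For each block this has probability at most $(1-q^w)^{\lfloor n/d\rfloor}$. □

## 4 Asymptotic results

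In each of the next two theorems we show that the stated bounds fail with probability at most $2n^{-2}$ for large $n$. By the Borel–Cantelli lemma, they then almost surely hold for all large $n$, whatever the joint distribution of the sets $A$ for different $n$.

**Theorem 4.1** *Fix $0<p<1$ and $\epsilon>0$. For each $n$, take any $\mathbf x\in\{0,1\}^n$ and choose $A$ according to $U_{\mathbf x}$. Almost surely, for all large $n$,*
$$n-1-\lfloor\beta+\epsilon\rfloor\ \le\ s(\mathbf x,A)\ \le\ n-1-\lfloor\beta\rfloor .$$
*The two bounds coincide whenever the fractional part of $\beta$ is less than $1-\epsilon$.*

**Proof of 4.1:** Take $n$ large, and note that $q^L=1/n$.

First let $d=\lfloor\beta+\epsilon\rfloor+1$, so that $2^d>2^\epsilon L\log L$ and $d\sim\log L$. At most $n^d$ cubes of dimension $d$ contain $\mathbf x$, so
$$\mathbb P(D_{\mathbf x}\ge d)\le n^dq^{2^d-1}\le q^{-1}n^{\,d-2^\epsilon\log L}\le n^{-2}.$$

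Now let $d=\lfloor\beta\rfloor$. Since $2^t/t$ increases for $t\ge2$, and $\log L\le\beta-1$, we have
$$\frac{2^d}{d}\le\frac{2^\beta}{\beta}=\frac{L\log L}{\beta}\le L\Big(1-\frac1\beta\Big).$$
Thus $q^w\ge q\,n^{-1+1/\beta}$ in Proposition 3.4. As $\lfloor n/d\rfloor\ge n/(2\beta)$, that proposition gives
$$\mathbb P(D_{\mathbf x}<d)\le\beta\exp\Big(-\frac{q\,n^{1/\beta}}{2\beta}\Big)\le n^{-2}.$$
The last step holds because $\beta=O(\log\log n)$, so that $n^{1/\beta}$ outgrows every power of $\log n$.

Outside these two events, $\lfloor\beta\rfloor\le D_{\mathbf x}\le\lfloor\beta+\epsilon\rfloor<n$. In particular $A\ne\emptyset$, and Lemma 3.1 completes the proof. □

For pervasiveness the vacant cube may lie anywhere, so we can simply look for it in many disjoint regions.

**Theorem 4.2** *Fix $0<p<1$, choose $A$ according to $U$, and put $\gamma'=\log\big((n+2\log^2n)\log_{1/q}2\big)$. Almost surely, for all large $n$,*
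$$n-1-\lfloor\gamma'\rfloor\ \le\ P(A)\ \le\ n-1-\lfloor\gamma\rfloor .$$

**Proof of 4.2:** Take $n$ large. For $d=\lfloor\gamma'\rfloor+1=\log n+O(1)$, the union bound gives
$$\mathbb P(D\ge d)\le 2^nn^dq^{2^d}\le n^{\,d-2\log n}\le n^{-2}.$$

Now let $d=\lfloor\gamma\rfloor$. A given $d$-cube is vacant with probability $a=q^{2^d}\ge2^{-n}$. Split $\{0,1\}^n$ into $2^{n-2d}$ disjoint $2d$-cubes, which we call regions. Each region contains $N=2^d\binom{2d}{d}$ cubes of dimension $d$, and $8^d/(2d+1)\le N\le8^d$.

Two distinct $d$-cubes share at most half their vectors, so both are vacant with probability at most $a^{3/2}$. By the first two terms of inclusion–exclusion, a region contains a vacant $d$-cube with probability at least
$$Na-N^2a^{3/2}\ge Na/2,$$
since $N\sqrt a\le 8^dq^{2^{d-1}}\to0$. The regions are independent and $2^d=\Theta(n)$, so
$$\mathbb P(D<d)\le\exp\big(-2^{n-2d}Na/2\big)\le\exp\Big(-\frac{2^d}{4d+2}\Big)\le n^{-2}.$$
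Outside these two events, $\lfloor\gamma\rfloor\le D\le\lfloor\gamma'\rfloor<n$, and Lemma 3.1 applies. □

The two bounds in Theorem 4.2 differ only if $n<2^j\log(1/q)\le n+2\log^2n$ for some integer $j$. This happens for $O(\log^3M)$ values of $n\le M$. Along all the remaining $n$, we recover exactly the formula of [Vea05].

Finally, we show that some $n$ must be allowed a second value in both theorems.

**Proposition 4.3** *Fix $0<p<1$. There is no sequence $(a_n)$ with $\mathbb P(s(\mathbf x,A)=a_n)\to1$ under $U_{\mathbf x}$, and none with $\mathbb P(P(A)=a_n)\to1$ under $U$.*

**Proof of 4.3:** Fix a large $d$. In dimension $n$, let $g_n$ denote $\mathbb P(D_{\mathbf x}\ge d)$ in the first case and $\mathbb P(D\ge d)$ in the second. The union bound gives $g_{2d}\le3^{2d}q^{2^d-1}<1/5$. Also $g_n\to1$ as $n\to\infty$, since we can find arbitrarily many $d$-cubes that meet only in $\mathbf x$ (first case) or are disjoint (second case).

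For $n>2d$, split $\{0,1\}^n$ in half along a uniformly random coordinate. Keep the half containing $\mathbf x$ in the first case, and a uniformly random half in the second. On this half, $A$ follows the same model in dimension $n-1$. A given $d$-cube, through $\mathbf x$ in the first case, lies in the kept half with probability at least $(1-d/n)/2\ge1/4$. Hence $g_{n-1}\ge g_n/4$.

The first $n>2d$ with $g_n\ge1/5$ therefore has $g_n<4/5$. For this $n$, no value of $D_{\mathbf x}$ (respectively $D$) has probability above $4/5$. As $d$ can be arbitrarily large, there are infinitely many such $n$. Since $\mathbb P(A=\emptyset)\to0$, Lemma 3.1 gives the result. □
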